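# Mixing of the Glauber dynamics for proper colourings in $\exp(O(k/(k-\Delta)))\,n\log n$ steps for all $k\ge\Delta+2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Glauber dynamics on the $k$-colourings of an $n$-vertex graph with maximum degree $\Delta$ was recently shown to mix in (i) $O_\delta(n\log n)$ steps when $k\ge(1+\delta)\Delta$ and $\Delta$ is large in terms of $\delta$, and (ii) $\Delta^{O(1)}n^2$ steps when $k\ge\Delta+2$. We prove the bound $\exp(O(k/(k-\Delta)))\,n\log n$ for every graph and every $k\ge\Delta+2$. This is $n^{1+o(1)}$ whenever $k/(k-\Delta)=o(\log n)$. For triangle-free graphs with $k\ge\Delta+C\log^2n$, where $C$ is an absolute constant, we prove the bound $\exp(O(\log^3\Delta))\,n\log n$. Both proofs use a three-colour inequality of Mizgerd.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$. We ask how long the Glauber dynamics must run to produce an almost uniform proper $k$-colouring of $G$. A step of this chain picks a vertex and a colour uniformly, and gives the colour to the vertex unless a neighbour already has it. The chain is ergodic for $k\ge\Delta+2$, and we write $\tau(\varepsilon)$ for its mixing time. On bounded-degree graphs, order $n\log n$ steps are necessary [12].

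Jerrum [13] obtained $O(n\log n)$ mixing for $k>2\Delta$. Dyer, Greenhill and Molloy [9] obtained it for $k\ge(2-10^{-12})\Delta$, with an absolute constant. Polynomial mixing was proved for $k>11\Delta/6$ by Vigoda [17]. The ratio was lowered in [5] and, for large $\Delta$, in [4, 14, 18].

The strongest results we know are the following two, both stated for the heat-bath version of the chain. Put $r=k/(k-\Delta)$.

* Boban et al. [2] proved $O_r(n\log n)$ mixing when $\Delta$ is sufficiently large in terms of $r$. The Poincaré constant in their proof has order $e^{r(r+1)}$.
* Mizgerd [16] proved that the relaxation time is $\Delta^{O(1)}n$ for all $k\ge\Delta+2$, which gives mixing in $\Delta^{O(1)}n^2$ steps. (He reports an independent proof of polynomial mixing by Shi and Shao.) He also found bipartite graphs that need $\Omega(rn)$ steps.

The first result gives no explicit bound when $r$ grows, and the second is quadratic in $n$. We prove a single bound for the whole range.

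**Theorem 1** *There is an absolute constant $C$ such that, for every graph with $n$ vertices and maximum degree $\Delta$, every $k\ge\Delta+2$ and every $0<\varepsilon\le1/2$,*
$$\tau(\varepsilon)\le\exp\Big(\frac{Ck}{k-\Delta}\Big)\,n\log(n/\varepsilon).$$

This contains the $O(n\log n)$ bounds of [9] and [2] for $k$-colourings, with no condition on $\Delta$. It gives $n^{1+o(1)}$ mixing as soon as $r=o(\log n)$. Examples are $k\ge\Delta+2+\Delta/\sqrt{\log n}$ at any degree, and $k=\Delta+2$ with $\Delta=o(\log n)$.

For triangle-free graphs we can avoid the exponential factor.

**Theorem 2** *There is an absolute constant $C$ such that, for every triangle-free graph with $n$ vertices and maximum degree $\Delta\ge2$, every $k\ge\Delta+C\log^2n$ and every $0<\varepsilon\le1/2$,*
$$\tau(\varepsilon)\le\exp(C\log^3\Delta)\,n\log(n/\varepsilon).$$

This is almost linear when $\log\Delta=o(\log^{1/3}n)$. Both theorems also hold for the heat-bath chain, with the same proofs. We do not obtain $\Delta^{O(1)}n\log n$ for all graphs. For general graphs with $r$ much larger than $\log n$, the bound of [16] remains better than ours.

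We start by deducing spectral independence from an inequality in [16]. For fixed $\Delta$ and $k$, the method of Chen, Liu and Vigoda [7] would then give $O(n\log n)$ mixing, but its constant deteriorates rapidly with the smallest marginal probability. The main step here is a log-convexity estimate in $L^2$ that needs no bound on the marginals. For Theorem 2 we add a way of removing a vertex from the graph which increases the number of spare colours at its neighbours.

Section 2 contains three general lemmas on revealing random coordinates, and Section 3 the facts about colourings that we need. The main estimates are in Section 4. Section 5 assembles them.

## 2 Notation, and revealing coordinates at random

The mixing time $\tau(\varepsilon)$ is the number of steps needed, from the worst start, to come within total variation distance $\varepsilon$ of the stationary distribution. Logarithms are natural and implicit constants are absolute.

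Let $\mu$ be a probability measure on a finite set. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\operatorname{Ent}f=\mu(f\log f)-\mu(f)\log\mu(f)$. A *density* is a function $f\ge0$ with $\mu(f)=1$.

Let $(Y_x)_{x\in I}$ be random variables, called *coordinates*. Except in Lemma 3, functions depend only on the coordinates. A *pinning* $\xi$ fixes the values of some coordinates and has positive probability. It defines a conditional measure $\mu^\xi$ with marginals $\mu_x^\xi$. An additive function $F=\sum_xh_x(Y_x)$ is *centred* if every $\mu(h_x)=0$, and then we put $|F|^2=\sum_x\mu(h_x^2)$. For $\eta\ge1$, the coordinates are *$\eta$-independent* if
$$\operatorname{Var}_{\mu^\xi}\Big(\sum_xh_x\Big)\le\eta\sum_x\operatorname{Var}_{\mu^\xi}h_x$$
for all $\xi$ and all $h_x$. This is spectral independence [1].

For $U\subseteq I$, let $P_U$ be conditional expectation given the coordinates outside $U$. Let $U$ contain each index independently with probability $u$; we call these coordinates *hidden*. For $g\ge0$, not identically zero, define
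$$K_u=\mathbf E P_U,\qquad W(u)=\mathbf E\|P_Ug\|^2=\langle g,K_ug\rangle,\qquad\kappa(u)=-(1-u)\frac{W'(u)}{W(u)}.$$
For $x\in U$, put $a_x=P_{U-x}g-P_Ug$ and $e_x(U)=\|a_x\|^2=\|P_{U-x}g\|^2-\|P_Ug\|^2$.

The first lemma combines a Bochner-type identity (compare [3]) with the Cauchy–Schwarz inequality.

**Lemma 1** *If $\mathbf E\sum_{x\ne y\in U}\langle a_x,a_y\rangle\le\omega(u)\,\mathbf E\sum_{x\in U}e_x(U)$, then $\kappa'(u)\le\omega(u)\kappa(u)/u$.*

**Proof.** Put $A=-W'(u)$, so that $\mathbf E\sum_{x\in U}e_x(U)=uA$. Let $Z=\sum_{x\notin U}(P_Ug-P_{U+x}g)$. Then $\mathbf E\langle P_Ug,Z\rangle=(1-u)A$, and the diagonal terms of $\mathbf E\|Z\|^2$ also sum to $(1-u)A$.

For distinct $x,y\notin U$, let $\phi=P_Ug-P_{U+x+y}g$, and evaluate $a_x,a_y,e_x,e_y$ at $U+x+y$. The corresponding term of $\|Z\|^2$ is
$$\langle\phi-a_y,\phi-a_x\rangle=(\|\phi\|^2-e_x-e_y)+\langle a_x,a_y\rangle.$$
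The bracket is the second difference of $\|P_Ug\|^2$ in $x$ and $y$. Hence
$$\mathbf E\|Z\|^2=(1-u)A+(1-u)^2(W''+X),\qquad X=u^{-2}\,\mathbf E\sum_{x\ne y\in U}\langle a_x,a_y\rangle\le\frac{\omega A}{u}.$$
By Cauchy–Schwarz, $(1-u)^2A^2\le W\,\mathbf E\|Z\|^2$. Therefore
$$\kappa'=\frac{-A-(1-u)W''}{W}+\frac{(1-u)A^2}{W^2}\le\frac{(1-u)X}{W}\le\frac{\omega\kappa}{u}.\qquad\square$$

Part (a) of the next lemma adapts a martingale argument of Chen and Eldan [6]. Part (b) uses a varying exponent, as in Gross [11].

**Lemma 2** *Let the coordinates be $\eta$-independent, and let $\beta,\theta\ge1$. Suppose that $\mu_x^{\xi'}\le\beta\mu_x^\xi$ whenever $\xi'$ extends $\xi$ and leaves $x$ free. Call $f\ge0$ tame if $\mu^\xi(f\mid Y_x)\le\theta\mu^\xi(f)$ for all $\xi$ and $x$. Put $B=2\theta\beta\eta^2$ and $t=1/(4B)$.*

*(a) If $f$ is a tame density and $F$ is centred and additive, then $\mu(fF)^2\le B|F|^2\operatorname{Ent}f$.*

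*(b) If $\psi^p$ is tame for all $p\in[1,3/2]$, then $\langle\psi,K_{1-t}\psi\rangle\le\|\psi\|_{3/2}^2$.*

**Proof.** (a) Sample from $\nu=f\mu$ and reveal the coordinates in a uniformly random order. At a pinning $\xi$ with $m$ free coordinates, let $\delta_x=\mu^\xi(F\mid Y_x)-\mu^\xi(F)$ and $v_x=\mu^\xi(\delta_x^2)$. Since
$$\sum v_x=\operatorname{Cov}_{\mu^\xi}\Big(F,\sum\delta_x\Big)\le\Big(\eta\operatorname{Var}_{\mu^\xi}F\cdot\sum v_x\Big)^{1/2},$$
we have $\sum v_x\le\eta^2\beta\sum_{x\text{ free}}\mu(h_x^2)$.

Let $\chi_x^2$ and $\mathrm{KL}_x$ be the $\chi^2$-divergence and relative entropy of $\nu_x^\xi$ from $\mu_x^\xi$. As $(z-1)^2\le2\theta(z\log z-z+1)$ on $[0,\theta]$, we have $\chi_x^2\le2\theta\,\mathrm{KL}_x$.

The expected change of $\mu^\xi(F)$ in the next step has modulus at most $m^{-1}\sum_x(\chi_x^2v_x)^{1/2}$. Summed over all steps, the expectations of $m^{-1}\sum\mathrm{KL}_x$ give $\operatorname{Ent}f$, by the chain rule. Those of $m^{-1}\sum v_x$ give at most $\eta^2\beta|F|^2$. Cauchy–Schwarz completes the proof.

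(b) Taking $h_x=\mu(f\mid Y_x)-1$ in (a) gives $\sum\chi_x^2\le B\operatorname{Ent}f$, and the same holds under each pinning. Reveal the coordinates at independent exponential times of rate 1. During the time interval $[0,1/(3B)]$, let $p$ decrease linearly from $3/2$ to $1$, and consider $\mathbf E[\mu^\xi(\psi^p)^{2/p}]$.

At a pinning $\xi$ with $\mu^\xi(\psi)>0$, put $f=\psi^p/\mu^\xi(\psi^p)$. For $1\le\gamma\le2$ we have $z^\gamma\le z+(\gamma-1)z(z-1)$. So revealing coordinates increases $\mu^\xi(\psi^p)^{2/p}$ at expected relative rate at most $\sum\chi_x^2\le B\operatorname{Ent}_{\mu^\xi}f$. The change of $p$ decreases it at relative rate $3Bp^{-2}\operatorname{Ent}_{\mu^\xi}f$, which is at least as large.

The expectation therefore ends no higher than its initial value $\|\psi\|_{3/2}^2$. By then each coordinate has been revealed with probability $1-e^{-1/(3B)}\ge t$. $\square$

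**Lemma 3** *Let the coordinates be $\eta$-independent, and let every nonzero $\mu_x^\xi(c)$ be at least $b$. Fix $u\in(0,1/2]$. For any $g\ge0$ with $\|g\|=1$, not necessarily a function of the coordinates,*
$$\mu(g)^2\ge W(u)^\gamma,\qquad\text{where }\gamma=C(\eta,u)\log(2/b)\ge1.$$

**Proof.** Apply Lemma 1 to $P_\emptyset g$ with $\omega=\eta$. It gives $\kappa(w)\le(2/u)^\eta\kappa(w')$ for $u/2\le w'\le u\le w<1$. Since $W(0)\le1$,
$$\log\frac1{W(u)}\ge\int_{u/2}^u\kappa\ge(u/2)^{\eta+1}\sup_{w\ge u}\kappa(w).$$
Use Lemma 2 with $\beta=\theta=1/b$, so that every nonnegative function is tame. Integrating $\kappa(w)/(1-w)$ from $u$ to $1-t$ gives
$$\log\frac1{W(1-t)}\le\Big(1+(2/u)^{\eta+1}\log\frac1t\Big)\log\frac1{W(u)}.$$
Finally, $W(1-t)\le\|g\|_{3/2}^2\le\mu(g)^{2/3}$. $\square$

## 3 Preliminary results

Let $k\ge3$ and $s\ge2$. An *$s$-instance* is a graph with lists $L(v)\subseteq[k]$ in which every vertex has *slack* $s_v=|L(v)|-d(v)\ge s$. Put $r=k/s$. Ordinary colourings form an $s$-instance with $s=k-\Delta$.

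To *pin* a vertex is to delete it and strike its colour from the lists of its neighbours. This lowers no slack, so $s$-instances are closed under pinning. They are also closed under disjoint unions.

Let $\mu$ be uniform on the proper list colourings, with the vertex colours as coordinates. Let $k_v(\sigma)\ge s$ be the number of *available* colours at $v$, those in $L(v)$ used by no neighbour. Define
$$\mathcal E(g)=\sum_v\|g-P_vg\|^2,\qquad\operatorname{Ent}_vf=\mu\big(f\log(f/P_vf)\big).$$

Single-vertex changes connect all the colourings: give each vertex its target colour in turn, after moving any neighbours that have this colour. Also
$$\frac1{\beta s}\le\mu_v(c)\le\frac1s\quad\text{for }c\in L(v),\qquad\text{where }\beta=re^r.\tag{1}$$
For the lower bound, delete $v$ without changing any lists. Each neighbour then has at least $s+1$ available colours, so all neighbours avoid $c$ with probability at least $(1-1/(s+1))^{d(v)}\ge e^{-r}$. Each colouring has at most $k$ extensions to $v$.

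We now state the inequality of [16]. Let $H$ be a graph with some vertices *marked* and with masses $m_v>0$. Given a proper colouring $\sigma$ and a pair $\alpha$ of colours, a *free $\alpha$-tree* is a component $T$ of the subgraph induced by these colours which is a tree and has no marked vertex. Let $m_T=\sum_{v\in T}m_v$, and let $\sigma^T$ result from exchanging the two colours on $T$.

For fixed $\alpha$, these exchanges partition the colourings into cubes. The Walsh characters of a cube are indexed by sets $S$ of free $\alpha$-trees. For $S\ne\emptyset$, let $T$ be a member of $S$ of least mass, with ties broken by a fixed order on vertex sets. The operators $\mathcal L_\alpha$ and $\mathcal B_\alpha$ multiply the character of $S$ by
$$\frac1{m_T}\qquad\text{and}\qquad\frac1{m_T^2}\sum_{v\in T}\frac{3-d_H(v)}2$$
respectively. Both annihilate the character of $\emptyset$.

**Theorem 3** (Mizgerd [16, Observation 2.3 and Proposition 2.4]) *On the proper 3-colourings of any 3-colourable graph $H$, with any marks and masses, $(\sum_\alpha\mathcal L_\alpha)^2\succeq\sum_\alpha\mathcal B_\alpha$.*

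In [16] ties are broken so as to maximise the right-hand side, which implies the form above. The first half of the next proof follows that of [16, Theorem 2.1], keeping the marks and masses. An approximate form of (3), for large $s$, appears in [2].

**Lemma 4** *In every $s$-instance, with masses $m_v=s_v$,*
$$\operatorname{Var}f\le\frac12\,\mathbf E\sum_\alpha\sum_T\frac{(f(\sigma)-f(\sigma^T))^2}{m_T},\tag{2}$$
*where $T$ ranges over the $\alpha$-components that are trees and whose lists all contain $\alpha$. Moreover*
$$\operatorname{Var}\Big(\sum_vh_v(\sigma_v)\Big)\le\sum_v\Big(1+\frac{d(v)}s\Big)\operatorname{Var}h_v.\tag{3}$$
*In particular, the coordinates are $r$-independent.*

**Proof.** For each $v$ and each $c\notin L(v)$, attach to $v$ a marked leaf of colour $c$. Now $v$ has degree $k-s_v$, and the trees in (2) are exactly the free trees.

Let $\mathcal L=\sum_\alpha\mathcal L_\alpha$, and let $\mathcal L_\Gamma=\sum_{\alpha\subset\Gamma}\mathcal L_\alpha$ for each triple $\Gamma$ of colours. Operators of disjoint pairs commute and are positive semidefinite. So
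$$\mathcal L^2\succeq\sum_\Gamma\mathcal L_\Gamma^2-(k-3)\sum_\alpha\mathcal L_\alpha^2.$$
For each $\Gamma$, condition on the colour classes outside $\Gamma$ and apply Theorem 3. Its operators never change a marked vertex, so it remains true with the marked colours fixed.

A free $\alpha$-tree $T$ has $(k-2)|T|-m_T+2$ boundary edges. Summing its multipliers over the $k-2$ triples containing $\alpha$, and subtracting $(k-3)/m_T^2$, gives
$$\frac1{m_T^2}\Big(\frac{(k-2)(|T|+2)-((k-2)|T|-m_T+2)}2-(k-3)\Big)=\frac1{2m_T}.$$
Thus $\mathcal L^2\succeq\mathcal L/2$. Single-vertex changes are exchanges on free trees, so the kernel of $\mathcal L$ consists of the constants. Hence $\operatorname{Var}f\le2\langle f,\mathcal Lf\rangle$. Bounding the multiplier of $S$ by $\sum_{T\in S}1/m_T$ gives (2).

For an additive function, Cauchy–Schwarz bounds the summand in (2) by $\sum_{v\in T}(h_v(\sigma_v)-h_v(\sigma_v^T))^2/s_v$. The probability that $\sigma_v=c$ and $v$ lies in a free $\{c,c'\}$-tree is symmetric in $c,c'$. It is therefore at most $\min(\mu_v(c),\mu_v(c'))$. Take $h_v$ centred and put $A_y=\{c:\mu_v(c)>y\}$. Then
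$$\sum_{c,c'}\min(\mu_v(c),\mu_v(c'))(h_v(c)-h_v(c'))^2\le\int_0^1 2|A_y|\sum_{c\in A_y}h_v(c)^2\,dy\le2|L(v)|\operatorname{Var}h_v.$$
Since $|L(v)|/s_v\le1+d(v)/s$, this proves (3). $\square$

For Theorem 2 we also need a standard occupancy estimate, as in Dyer and Frieze [8].

**Lemma 5** *Let $L\subseteq[k]$. Choose at most $|L|$ colours independently, each uniformly from a set of size at least 2. Then at least $|L|/4-y$ colours of $L$ are missed, except with probability at most $e^{-2y^2/k}$.*

**Proof.** If choice $i$ equals $c$ with probability $p_{ic}\le1/2$, then $c$ is missed with probability at least $4^{-\sum_ip_{ic}}$. By convexity, the mean number missed is at least $|L|/4$. Now apply the bounded differences inequality. $\square$

## 4 Calculations

Sections 4.1 and 4.2 concern all instances. Sections 4.3 and 4.4 are used only for Theorem 2.

### 4.1 Hiding vertices

**Lemma 6** *In an $s$-instance, let $g\ge0$ and $\|g\|=1$. For $0<t<1$,*
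$$-\log\langle g,K_{1-t}g\rangle\le e^{20r}\log(1/t)\,\mathcal E(g).$$

**Proof.** For the hidden set $U$, let $n_x=|N(x)\cap U|$, and put
$$S_0=\sum_{x\in U}e_x(U),\qquad S_1=\sum_{x\in U}n_xe_x(U).$$
Given the colours outside $U$, each $a_x$ is a centred function of $\sigma_x$. So (3) gives $\sum_{x\ne y}\langle a_x,a_y\rangle\le S_1/s$. We claim that
$$\mathbf ES_1\le\mathbf ES_0\times\begin{cases}k&\text{for all }u,\\2+16uk&\text{if }u\le1/2,\\2k^{11}u&\text{if }u\le k^{-12}.\end{cases}\tag{4}$$
Granting this, Lemma 1 applies with
$$\int_0^1\frac{\omega(u)}u\,du\le\frac{2/k+24\log k+8k+k\log2}s\le20r.$$
Since $\kappa(0)=\mathcal E(g)$, we get $\kappa\le e^{20r}\mathcal E(g)$ throughout. Integrating $\kappa(u)/(1-u)$ proves the lemma. The first case of (4) is trivial, and we prove the other two.

*The case $u\le1/2$.* Fix $U$, and let $Z=\sum\langle a_x,a_y\rangle$, summed over the edges $xy$ inside $U$. Split each edge between its ends:
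$$Z=\sum_x\Big\langle a_x,\sum_{y\in N(x)\cap U}\frac{n_x}{n_x+n_y}a_y\Big\rangle.$$
Use Cauchy–Schwarz, then (3), then $n_x/(n_x+n_y)^2\le1/(4n_y)$. This gives
$$Z^2\le S_1\sum_{y\in U}\Big(1+\frac{n_y}s\Big)e_y\sum_{x\in N(y)\cap U}\frac{n_x}{(n_x+n_y)^2}\le\frac{S_1(S_0+S_1/2)}4.$$
Hence $Z\le3S_1/8+S_0/4$.

For an edge $xy$ inside $U$, let $\phi=P_{U-x-y}g-P_Ug$. Then $e_x(U-y)=\|\phi\|^2-e_y$ and $e_y(U-x)=\|\phi\|^2-e_x$. Expanding $\|\phi-(a_x+a_y)/2\|^2\ge0$ gives
$$e_x(U-y)+e_y(U-x)\ge\tfrac12(e_x+e_y)-\langle a_x,a_y\rangle.$$
Summing over these edges,
$$\sum_{x\in U}\ \sum_{y\in N(x)\cap U}e_x(U-y)\ge\frac{S_1}2-Z\ge\frac{S_1}8-\frac{S_0}4.$$
The set $U$ is $u/(1-u)\le2u$ times as likely as $U-y$. So the left side has expectation at most $2uk\,\mathbf ES_0$, as required.

*The case $u\le k^{-12}$.* An instance on $j$ vertices has at most $k^j$ colourings, and single-vertex changes connect them. Joining each pair by a simple path gives $\operatorname{Var}\le k^{2j+1}\mathcal E\le k^{3j}\mathcal E$.

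Let $D$ be a component of the graph induced by $U$, of size $j\ge2$, and let $U'=U\setminus D$. There are no edges between $D$ and $U'$. So for $x\in D$,
$$e_x(U)\le\|(I-P_D)P_{U'}g\|^2\le k^{3j}\sum_{z\in D}e_z(U'+z).$$
The set $U$ is at most $(2u)^{j-1}$ times as likely as $U'+z$, and at most $(ek)^{j-1}$ connected sets of size $j$ contain $z$. Therefore
$$\mathbf ES_1\le\mathbf ES_0\sum_{j\ge2}jk\,k^{3j}(2eku)^{j-1}\le\mathbf ES_0\sum_{j\ge2}(k^{11}u)^{j-1}\le2k^{11}u\,\mathbf ES_0.\qquad\square$$

### 4.2 Single-vertex marginals

**Lemma 7** *There is $K=e^{O(r)}$ such that, in every $s$-instance, every density $f$ satisfies*
$$\sum_v\mathrm{KL}(\nu_v\|\mu_v)\le K\sum_v\operatorname{Ent}_vf,\qquad\text{where }\nu=f\mu.$$

**Proof.** Call a positive function *$\rho$-regular* if changing one vertex changes it by a factor of at most $\rho$. If $\psi$ is $\rho$-regular, then every conditional marginal of the measure proportional to $\psi\mu$ is at most $\rho/s$. By (1),
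$$\mu^\xi(\psi\mid\sigma_v)\le\rho\beta\,\mu^\xi(\psi).\tag{5}$$
We use Lemma 2 with $\eta=r$ and $\theta=e^6\beta$. Then $B=e^{O(r)}$, and all $e^6$-regular functions are tame. Let $F=\sum h_v$ be centred, with $|h_v|\le1$.

*Step 1: an exponential moment.* Put $\Phi(\lambda)=\log\mu(e^{\lambda F})\ge0$. For $0\le\lambda\le3$, the density $e^{\lambda F-\Phi}$ is tame, and its entropy is at most $\lambda\Phi'$. Lemma 2(a) gives $\Phi'\le B\lambda|F|^2$. Hence $\|e^F\|_3\le\exp(3B|F|^2/2)$.

*Step 2: an eigenvalue bound.* The matrix $e^FK_{1-t}$ has positive entries. Let $\Lambda$ and $\psi>0$ be its Perron eigenvalue and eigenfunction. Let $\rho$ be least such that $\psi$ is $\rho$-regular.

Suppose that $\sigma$ and $\sigma'$ differ only at $v$. The terms of $K_{1-t}\psi$ in which $v$ is hidden agree at $\sigma$ and $\sigma'$. By (5), the other terms are at most $t\rho\beta/(1-t)$ times as large. Therefore
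$$\rho\le e^2\Big(1+\frac{t\rho\beta}{1-t}\Big)\le e^2+\frac\rho2.$$
So $\rho\le2e^2$, and Lemma 2(b) applies to $\psi$. With Hölder's in'equality,
$$\Lambda\,\mu(\psi^2e^{-F})=\langle\psi,K_{1-t}\psi\rangle\le\|\psi\|_{3/2}^2\le\mu(\psi^2e^{-F})\,\|e^F\|_3.$$
Thus $\log\Lambda\le3B|F|^2/2$. Every $\phi$ satisfies $\langle\phi,K_{1-t}\phi\rangle\le\Lambda\mu(\phi^2e^{-F})$. Lemma 6 now shows that, for every nonzero $\phi\ge0$,
$$\min_{\operatorname{supp}\phi}F\le\frac32B|F|^2+K_0\frac{\mathcal E(\phi)}{\|\phi\|^2},\qquad K_0=e^{20r}\log(1/t).\tag{6}$$

*Step 3: tensor powers.* Let $g=\sqrt f$ and $\delta>0$. Take $m$ disjoint copies of the instance, and let $F_m$ be the sum of the copies of $F$. Let $\chi$ be $0$ when $F_m/m\le\nu(F)-2\delta$, be $1$ when $F_m/m\ge\nu(F)-\delta$, and be linear in between. Put $\phi=\chi g^{\otimes m}$.

As $m\to\infty$, the law of large numbers gives $\|\phi\|\to1$. Changing one vertex changes $\chi$ by at most $2/(m\delta)$, so $\mathcal E(\phi)\le2m\mathcal E(g)+o(1)$. Apply (6), divide by $m$, and let $m\to\infty$ and then $\delta\to0$. We obtain
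$$\nu(F)\le\tfrac32B|F|^2+2K_0\mathcal E(g).\tag{7}$$

*Step 4: the marginals.* Let $z_v=\nu_v/\mu_v$, let $w_v=\min(z_v-1,1)$, and let $H=\sum_v\mu_v((z_v-1)w_v)$. Take $h_v=(w_v-\mu_v(w_v))/(3B)$. Then $\nu(F)=H/(3B)$ and $|F|^2\le H/(3B)^2$. By (7) and the standard inequality $\operatorname{Var}\sqrt f\le\operatorname{Ent}f$,
$$H\le12BK_0\sum_v\operatorname{Ent}_vf.$$
Now $\mathrm{KL}(\nu_v\|\mu_v)=\mu_v(z_v\log z_v-z_v+1)$. Colours with $z_v\le(e\beta)^2$ contribute at most $(e\beta)^2H$ in total.

Let $A$ be the set of the other colours at $v$. Given the colours off $v$, apply the variational formula for entropy to the function $\mathbf 1_A\log(z_v/\beta)$. Using (1),
$$\sum_{c\in A}\nu_v(c)\log\frac{z_v(c)}\beta\le\operatorname{Ent}_vf+\frac1s\sum_{c\in A}\frac{z_v(c)}\beta\le\operatorname{Ent}_vf+\nu_v(A).$$
On $A$ we have $\log(z_v/(e\beta))\ge\frac12\log z_v$. So these colours contribute at most $2\operatorname{Ent}_vf$. $\square$

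### 4.3 Removing a vertex

Pinning need not increase any slack. The following operation does. It is a form of deletion–contraction, whose degree-two case is used in [16].

Order the neighbours of a vertex $v$. In a colouring $\sigma$, the *predecessor* of a neighbour $x$ is the nearest earlier neighbour of the same colour, if there is one. Call $x$ *redundant* if $\sigma_x\notin L(v)$ or $x$ has a predecessor. Introduce also $s_v$ *blanks*. The number of blanks and redundant neighbours together is exactly $k_v(\sigma)$.

To *remove* $v$, choose one of these uniformly and announce a *token* naming it. If it is a neighbour $x$, the token also gives $c=\sigma_x$ and, when $c\in L(v)$, the predecessor of $x$. If it is the first blank, the token is flagged as *special* with probability $k^{-4}$.

As a function of $\sigma$, the probability of a given token is a constant multiple of $\mathbf 1_A/k_v(\sigma)$. Here $A$ is the event that the named neighbours have colour $c$ and those between them in the order do not. Summing over $\sigma_v$ cancels the factor $1/k_v$.

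Given the token, the remaining colours are therefore uniform on a new instance. To obtain it, delete $v$, pin the named neighbours, and strike $c$ from the lists of the neighbours between them. No slack decreases, and *every other neighbour of $v$ gains one unit of slack*.

### 4.4 Rounds of removals

Fix a triangle-free $s$-instance with at most $n$ vertices, where $C_0\log^2n\le s\le k\le2n$ and $C_0$ is a large constant. Call a colouring *good* if $k_v\ge k/6$ for all $v$. Put
$$R=\lceil1000\log k\rceil,\qquad s_0=s,\qquad M_j=\frac{s_j}{2R},\qquad s_{j+1}=s_j+\frac{M_j}{200}.$$
Let $J$ be least with $s_J\ge k/10^5$. Then $J=O(\log^2k)$ and $\sum_{j<J}M_j\le k/250$. Each $M_j$ with $j<J$ lies between a large multiple of $\log n$ and $k/10^5$.

In round $j<J$, each vertex is *chosen* independently with probability $M_j/(2k)$. We make these choices in advance for all vertices of the original instance. The chosen vertices are processed in a fixed order, and each one still present is removed. Its neighbours are ordered with the unchosen ones first, in a fresh uniformly random order, followed by the chosen ones in reverse processing order.

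The round *succeeds* if the following hold, and otherwise we stop:

1. every vertex has at most $M_j$ chosen neighbours;
2. the result is an $s_{j+1}$-instance;
3. at most $\log n$ special tokens of this round occur within distance 3 of any vertex.

Let $\mathcal H_j$ record the choices, orders and tokens of the first $j$ rounds. Let $\mathcal S_j$ be the event that these rounds all succeed.

**Lemma 8** *For every good $\sigma$, $\operatorname{Prob}[\mathcal S_J\mid\sigma]\ge3/4$.*

**Proof.** Consider one round, and write $M=M_j$. By Chernoff bounds, conditions 1 and 3 fail with probability at most $n^{-2}$ each. Assume condition 1. Only the removal of a neighbour can strike an available colour from a list. So throughout the round,
$$k_v(\sigma)\ge k/6-k/250\ge k/7\quad\text{for every vertex }v\text{ still present}.\tag{8}$$

A vertex of degree at most $k/14$ thus has enough slack already. Let $x$ be an unchosen vertex of larger degree. Except with probability $n^{-4}$, its set $A$ of chosen neighbours has size at least $M/30$.

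A token pins any given neighbour with conditional probability at most $2/k_v\le14/k$. So the conditional expected numbers of members of $A$ pinned by successive tokens sum to at most $14M|A|/k\le|A|/100$.

When $v\in A$ is removed, $x$ lies between the named neighbours with conditional probability at most $1/2$. Indeed, $x$ can lie between two neighbours of colour $c$ only if some $m\ge1$ unchosen neighbours have colour $c$. It then falls in each of their $m+1$ gaps with equal probability.

By Chernoff bounds for adapted sums, except with probability $2n^{-4}$, either $x$ is pinned or it gains at least $|A|/3>M/200$. A union bound over vertices and rounds completes the proof. $\square$

**Lemma 9** *Let $g\ge0$ be supported on good colourings, with $\|g\|=1$. Put $W_j=\mathbf E[\mathbf 1_{\mathcal S_j}\mathbf E[g\mid\mathcal H_j]^2]$. There is $\gamma=O(k^2)$ such that $W_j\ge(W_{j+1}/2)^\gamma$ for all $j<J$.*

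**Proof.** Condition on a successful $\mathcal H_j$, and on choices and orders for round $j$ that satisfy condition 1. Write $M=M_j$. We introduce new coordinates, show that they are $13$-independent, and use them to imitate the tokens.

*The coordinates.* Each chosen $v$ gets $2k$ positions, the first of which hold its neighbours at the start of the round. It has $R$ independent *probes*. A probe reports a uniformly random position and, if this holds a neighbour, that neighbour's colour and predecessor. The vertex $v$ also has one *scan*, which reports the colours of all its neighbours with probability $k^{-2}$, and otherwise nothing.

Conditioning on any of these coordinates pins some vertices and strikes at most $MR=s_j/2$ further colours from each list. So it leaves an $(s_j/2)$-instance. By (1), every nonzero conditional marginal of a coordinate is at least $\exp(-O(k^2))$.

*Independence.* Under such a conditioning, let $F=\sum_ih_i$ be centred and additive. The coordinates are independent given $\sigma$. So $\operatorname{Var}F\le|F|^2+\operatorname{Var}\bar F$, where $\bar F=\mathbf E[F\mid\sigma]$.

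For a probe $i$ at $v$ and a neighbour $y$ of $v$, let $\alpha_{i,y}(\sigma)$ be the value of $|h_i|/(2k)$ when the probe selects $y$. For a scan $i$, let $\alpha_i(\sigma)$ be the value of $k^{-2}|h_i|$ when it reports. For a vertex $x$ and a colour $c$, let $\Gamma_{x,c}(\sigma)$ be the sum of the following terms over the chosen neighbours $v$ of $x$:

* the term $\alpha_i$ of the scan at $v$;
* for each probe $i$ at $v$, the terms $\alpha_{i,y}$ where $y$ is $x$, or the first neighbour after $x$ of colour $\sigma_x$, or the first after $x$ of colour $c$.

An exchange on $T$ changes the report for $y$ only if $y$ is one of these three for some $x\in T$, with $c=\sigma_x^T$. Hence
$$|\bar F(\sigma)-\bar F(\sigma^T)|\le\sum_{x\in T}\big(\Gamma_{x,\sigma_x^T}(\sigma)+\Gamma_{x,\sigma_x}(\sigma^T)\big).$$
By (2), symmetry and $m_T\ge|T|s_j/2$, we get $\operatorname{Var}\bar F\le(4/s_j)\,\mathbf E\sum_{x,c}\Gamma_{x,c}^2$.

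Each $\Gamma_{x,c}$ has at most $4MR=2s_j$ terms. Over all $(x,c)$, each $\alpha_{i,y}$ occurs at most $3k$ times, and each $\alpha_i$ at most $k^2$ times. Also $\mathbf E\sum_y\alpha_{i,y}^2\le\mathbf Eh_i^2/(2k)$ and $\mathbf E\alpha_i^2\le k^{-2}\mathbf Eh_i^2$. So $\operatorname{Var}\bar F\le12|F|^2$, as claimed.

*Imitating the tokens.* Reveal each coordinate with probability $1/2$, and process the chosen vertices in order. When the turn of $v$ comes, place its current blanks in unused positions.

A probe then tells us whether its position is a blank or a currently redundant neighbour, and gives the corresponding token. This is because removed neighbours come after all present ones in the order, while the colours of pinned neighbours are no longer in $L(v)$.

With probability $1-k^{-2}/2$, no scan report is revealed at $v$. In that case use the first revealed probe that finds a token, and leave the token unflagged. If there is none, announce the special token. Each unflagged token receives probability at most $(1-k^{-2}/2)/k_v$ in this way, which is below its true probability. If $k_v\ge k/50$, the special token receives at most $(1-1/200)^R\le k^{-5}$, which is also at most its true probability.

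If a scan report is revealed, we know the true law of the token. When $k_v\ge k/50$, we use this case to supply exactly the missing probabilities. When $k_v<k/50$, we abort.

By (8), the imitation is exact on good colourings. On any colouring, only the special token can receive too much probability. This requires $k_v<k/50$, and the excess factor is at most $k^5$.

*The error.* Let $h$ be a successful sequence of tokens that is compatible with some good colouring. We claim that the imitation produces $h$ with at most twice its true probability. The ratio is at most $\mathbf E[k^{5Z}\mid h]$, computed in the true process. Here $Z$ counts the vertices with special tokens that had $k_v<k/50$ at their turn.

For a vertex $v$ with a special token, let $L^*$ be its list at its turn, less the colours of neighbours pinned later in the round. By (8), $|L^*|\ge k/7$. At most $|L^*|$ of its neighbours remain after the round. If $v$ is counted by $Z$, these neighbours miss fewer than $k/50+M\le k/40$ colours of $L^*$.

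The graph is triangle-free, so their colours are independent given the other colours in the resulting instance. By Lemma 5, this event has conditional probability at most $e^{-ck}$, for an absolute constant $c>0$. For vertices at pairwise distance at least 4, these events are conditionally independent. By condition 3, the vertices with special tokens split into $\ell\le1+\log n$ such classes. Hölder's inequality gives
$$\mathbf E[k^{5Z}\mid h]\le(1+k^{5\ell}e^{-ck})^n\le2,$$
since $C_0\log^2n\le k\le2n$. This proves the claim.

*Conclusion.* For any observation, the squared norm of the conditional expectation of $g$ is $\sum_h\mathbf E[g\mathbf 1_h]^2/\operatorname{Prob}[h]$, summed over its outcomes. This cannot increase when the observation is processed further. The numerators agree for true and imitated tokens. So its value for the revealed coordinates is at least half the sum over successful true outcomes.

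Apply Lemma 3 with $u=1/2$ to $g$, normalised in the conditional measure. Multiply by $\mathbf E[g^2\mid\mathcal H_j]$ and average over the conditioning. These weights have total mass at most 1, so Jensen's inequality gives the result. $\square$

## 5 Synthesis

We first show, by the martingale induction of Lu and Yau [15], that every $s$-instance satisfies
$$\operatorname{Ent}f\le K\sum_v\operatorname{Ent}_vf,\tag{9}$$
with the constant $K=e^{O(r)}$ of Lemma 7. Let $f$ be a density. Pin a vertex $x$ and use induction on the number of vertices to get
$$\operatorname{Ent}f\le\mathrm{KL}(\nu_x\|\mu_x)+K\sum_{v\ne x}\operatorname{Ent}_vf.$$
Averaging over $x$ and applying Lemma 7 gives (9).

Let $P$ be the transition matrix of the Glauber dynamics. Then
$$P=\frac1n\sum_v\Big(\frac{k_v}kP_v+\Big(1-\frac{k_v}k\Big)I\Big),\tag{10}$$
where $k_v$ does not depend on $\sigma_v$, and $k_v/k\ge1/r$.

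**Proof of Theorem 1.** For $k>3\Delta$, Jerrum's bound [13] suffices. So assume that $3\le k\le3n$. By (9), (10) and convexity,
$$\operatorname{Ent}(Pf)\le\operatorname{Ent}f-\frac1{rn}\sum_v\operatorname{Ent}_vf\le\Big(1-\frac1{rKn}\Big)\operatorname{Ent}f.$$
The initial entropy is at most $n\log k$. By Pinsker's inequality,
$$\tau(\varepsilon)\le\Big\lceil rKn\log\frac{n\log k}{2\varepsilon^2}\Big\rceil\le e^{O(r)}n\log(n/\varepsilon).\qquad\square$$

**Proof of Theorem 2.** By Theorem 1 we may assume that $k\le2\Delta$. Below, $Q_1,Q_2,Q_3$ denote quantities of size $\exp(O(\log^3\Delta))$.

*Functions supported on good colourings.* In the setting of Lemma 9, we claim that
$$-\log\mu(g)^2\le Q_1(1+\mathcal E(g)).\tag{11}$$
After $J$ successful rounds, the remaining vertex colours are $10^5$-independent. Independently hide each vertex of the original instance with probability $1/500$, and reveal the remaining vertices that are not hidden. Let $\mathcal H^*$ be the full record, and let $W^*=\mathbf E[\mathbf 1_{\mathcal S_J}\mathbf E[g\mid\mathcal H^*]^2]$. By Lemmas 3 and 9 and Jensen's inequality,
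$$-\log\mu(g)^2=-\log W_0\le k^{O(J+1)}(1-\log W^*).$$

Let $U$ consist of the vertices that were ever chosen or hidden. It is independent of $\sigma$, and on $\mathcal S_J$ the record $\mathcal H^*$ determines all colours outside $U$. Call $U$ *sparse* if every vertex has at most $k/100$ neighbours in it. Each vertex lies in $U$ independently with probability at most $1/250$. So, by Lemma 8, the event $\mathcal S$ that $\mathcal S_J$ holds and $U$ is sparse has probability at least $1/2$ for every good $\sigma$.

Put $Z=\log(g^2/P_U(g^2))$ and $\nu=g^2\mu$. Cauchy–Schwarz against $(P_U(g^2))^{1/2}$ gives
$$W^*\ge\big(\mathbf E_\nu[\mathbf 1_{\mathcal S}e^{-Z/2}]\big)^2.$$
Pinning a good colouring outside a sparse $U$ leaves a $(k/7)$-instance. So (9), together with the elementary bound $\operatorname{Ent}_v(g^2)\le4k\|g-P_vg\|^2$, gives $\mathbf E_\nu[Z\mid U]=O(k\mathcal E(g))$. The negative part of $Z$ has mean at most $\mathbf E_\nu e^{-Z}\le1$.

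By Markov's inequality, with probability at least $1/4$ both $\mathcal S$ holds and $Z\le O(1+k\mathcal E(g))$. Thus $-\log W^*=O(1+k\mathcal E(g))$, and (11) follows.

*General functions.* Return to the $k$-colourings of $G$. Let $X(\sigma)=\{v:k_v<k/6\}$, and let $Y(\sigma)$ count the vertices with $k_v<k/5$. By Lemma 5, the event $k_v<k/5$ has probability at most $e^{-k/200}$, given the colours outside $N(v)$. The Efron–Stein inequality on $N(v)$ therefore gives
$$\mu(g^2Y)\le\sum_v\big(2\|g-P_{N(v)}g\|^2+2e^{-k/200}\|g\|^2\big)\le2\Delta\mathcal E(g)+\|g\|^2.\tag{12}$$

Let $g\ge0$ be supported on a set of measure $e^{-m}$. Split $g$ into pieces according to the set $X(\sigma)$ and its colours. Each piece is supported on good colourings of the instance obtained by pinning $X$. By (1), its support there has measure at most $e^{-m+2k|X|}$. So, after normalising the piece, the left side of (11) is at least $m-2k|X|$.

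A move changes $X$ only if the moving vertex has a neighbour counted by $Y$. Hence the forms $\mathcal E$ of the pieces, weighted by the probabilities of their pinnings, sum to at most $\mathcal E(g)+\Delta\mu(g^2Y)$. Summing (11) over the pieces and using (12), we get
$$m\|g\|^2\le Q_2\big(\|g\|^2+\mathcal E(g)\big).$$
For $m\ge2Q_2$ we absorb the first term on the right. For $\log2\le m<2Q_2$ we use instead $\operatorname{Var}g\ge\|g\|^2/2$ and the Poincaré inequality $\operatorname{Var}g\le\Delta^{O(1)}\mathcal E(g)$. The latter holds for all graphs with $k\ge\Delta+2$, by [16, Theorem 1.2]. In both cases,
$$\mathcal E(g)\ge m\|g\|^2/Q_3.\tag{13}$$

*Mixing.* We finish with the spectral profile argument of [10]. Let $f$ be a density with variance $y\ge8$, and put $g=(f-y/4)_+$. Then $\|g\|^2\ge y/2$, the support of $g$ has measure at most $4/y$, and $\mathcal E(g)\le\mathcal E(f)$. By (10), $P$ is positive semidefinite, and (13) gives
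$$\operatorname{Var}(Pf)\le y-\frac{\mathcal E(f)}{kn}\le y\Big(1-\frac{\log(y/4)}{2kQ_3n}\Big).$$
So $\log(y/4)$ contracts by a factor $1-1/(2kQ_3n)$ at each step until $y<8$. Initially $y\le k^n$, so this takes $O(kQ_3n\log n)$ steps. By the Poincaré inequality, a further $\Delta^{O(1)}n\log(1/\varepsilon)$ steps bring the total variation distance below $\varepsilon$. $\square$
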